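# The price of the mode: Sharp error rates for Bellman filtering of a random walk

Claude

*Autonomous unpublished manuscript*

## Abstract

Lange (2024) proved that a Bellman filter with a constant scalar penalty tracks an $m$-dimensional random walk with long-run mean squared error (MSE) at most $\sigma\sigma_\eta/\epsilon$. Here $\sigma_\eta^2$ is the total innovation variance, $\sigma^2$ bounds the information per observation, and the observation log density is $\epsilon$-strongly concave. This paper shows that the bound's growth in $\sigma$ is an artefact neither of the proof nor of the filter's quadratic approximation. For an isotropic Gaussian random walk, correctly specified observations and every $m\ge2$, the filter that solves Bellman's equation *exactly* has worst-case MSE $\min\{\sigma\sigma_\eta,m\}/\epsilon$, up to a universal constant. One model gives this lower bound for the exact filter, the exact smoother and every constant scalar penalty. The Bayes filter, by contrast, has MSE at most $\sigma_\eta\sqrt{m/\epsilon}$, a rate that the exact Bellman filter attains when $m=1$. A second example covers all quadratic Bellman filters whose predictable penalty matrices obey a given bound. In it, their MSE is at least $(1-o(1))m/\epsilon$ as $m\to\infty$, while that of a Kalman filter stays bounded.

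## 1 Introduction

### 1.1 State-space models and the Bellman filter

Consider a latent state $\alpha_t\in\mathbb R^m$ that follows a random walk and generates conditionally independent observations $y_t$:

$$
y_t\sim p(y_t|\alpha_t),\qquad \alpha_t=\alpha_{t-1}+\eta_t,\qquad \eta_t\sim\text{i.i.d. }\mathrm N(0,q\,\mathbb 1_{m\times m}),\qquad \alpha_0=0. \tag{1}
$$

Write $\ell:=\log p$ and $\sigma_\eta^2:=mq$. Both $p$ and $q>0$ are known.

The Bayes filter estimates $\alpha_t$ by its conditional mean, which requires integration. The Bellman filter of Lange (2024) uses optimisation instead. It targets the endpoint of the most likely path, which dynamic programming delivers through a sequence of value functions. Lange approximates these functions by quadratics and notes that other approximations would give other filters.

The long-run accuracy guarantee is Proposition 2 of that paper. Suppose that $\ell(y|\cdot)$ is $\epsilon$-strongly concave and that the score has second moment at most $\sigma^2$. The filter with constant penalty $\gamma>0$ then satisfies

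$$
\limsup_{t\to\infty}\mathrm{MSE}_t\le\frac{\sigma^2}{2\gamma\epsilon}+\frac{\gamma\sigma_\eta^2}{2\epsilon},\qquad\text{which equals }\frac{\sigma\sigma_\eta}{\epsilon}\text{ at }\gamma=\frac{\sigma}{\sigma_\eta}. \tag{2}
$$

Since $\sigma^2$ bounds the trace of the Fisher information, guarantee (2) gets worse as the data get better. One would expect a sharper proof, a better penalty or an exact value function to remove this feature.

### 1.2 Primary contribution: The worst-case error of exact Bellman filtering

For $m\ge2$, none of these three remedies works. Theorem 1 shows that the exact Bellman filter and smoother have MSE at most

$$
B:=\min\{\sigma\sigma_\eta,\,m\}/\epsilon
$$

at every time step. For all admissible $(m,q,\epsilon,\sigma)$ with $m\ge2$, Theorem 2 constructs a correctly specified model in which their long-run MSE is at least a universal multiple of $B$. The same model gives the same lower bound for every $\gamma$ in (2).

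Table 1 summarises the outcome. The worst case for the mode exceeds that for the mean by a factor of order $\sqrt\kappa$, where $\kappa:=\sigma^2/(m\epsilon)\ge1$ is an average condition number. For the exact filter, this loss first appears in dimension two.

**Table 1.** Worst-case long-run MSE, up to universal constants, when $\sigma\sigma_\eta\le m$.

| Filter | $m=1$ | $m\ge2$ |
|---|---|---|
| Bayes | $\sigma_\eta/\sqrt\epsilon$ | $\sigma_\eta\sqrt{m/\epsilon}$ |
| Exact Bellman | $\sigma_\eta/\sqrt\epsilon$ | $\sigma\sigma_\eta/\epsilon$ |
| Constant scalar penalty, best $\gamma$ for each model | not determined here | $\sigma\sigma_\eta/\epsilon$ |

*Note:* The worst case is over models (1) satisfying Assumptions 1–3. The first row follows from a classical inequality. The upper bound in the last row is (2).

### 1.3 Secondary contribution: Time-varying penalties in high dimensions

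The algorithm used in practice (Lange, 2024, Table 3) has a data-dependent penalty matrix, which Theorem 2 does not cover. Theorem 3 treats all predictable penalty matrices below a given bound, and hence that algorithm with any of its three information updates. It gives a local-level model in which these filters, and the exact one, have MSE at least $(1-o(1))m/\epsilon$ as $m\to\infty$ with $q$ and $\epsilon$ fixed. The information $\sigma^2$ in this model is finite but large. A Kalman filter run on the same data has an MSE that is bounded in $m$.

### 1.4 Limitations of existing results

The closest work gives upper bounds. Lange, van Os and van Dijk (2025) develop the quadratic update into a class of implicit score-driven filters. Donker van Heel et al. (2026) bound their MSE for a fixed penalty matrix, allowing misspecification, and show that the optimised bound is tight in a special case related to the Kalman filter. Cutler et al. (2023) give related bounds for stochastic gradient methods. Linear Gaussian examples cannot separate the mode from the mean, because the two coincide there.

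General lower bounds, such as the posterior Cramér–Rao bound (Tichavský et al., 1998), apply to all estimators and decrease with the information. They therefore cannot produce a rate that increases with $\sigma$.

The exact filter goes back, in continuous time, to Mortensen (1968). Chigansky and Ritov (2011) and Whiteley et al. (2018) study whether the most likely path converges as the sample grows, rather than its distance from the true state. Pereyra (2019) bounds the expected Bregman error of the mode of a log-concave posterior by the dimension. For a path, this gives the order $m/\epsilon$ per time step, with no gain from a slowly moving state. I know of no earlier matching bounds for the MSE of the exact filter over this class of models.

Several ideas below are borrowed. The upper bounds use the argument behind the van Trees inequality (Gill and Levit, 1995), an inequality of Brascamp and Lieb (1976), and variation diminishing (Karlin, 1968). The bias in the examples is an incidental-parameter effect, as in Neyman and Scott (1948) and, for joint modes in mixed models, Breslow and Lin (1995). The new finding is that this effect survives strong concavity and is exactly large enough to fill bound (2), up to a constant.

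## 2 Main idea: Overfitting in one coordinate biases another

The following conditions correspond to Assumptions 1c, 2a and 3 of Lange (2024).

**Assumption 1 (Strong concavity).** For every $y$, the map $a\mapsto\ell(y|a)+\frac\epsilon2\|a\|^2$ is real valued and concave, where $\epsilon>0$.

**Assumption 2 (Differentiability).** For every $y$, the map $a\mapsto\ell(y|a)$ is continuously differentiable.

**Assumption 3 (Bounded information).** $\mathbb E\|\nabla\ell(y_t|\alpha_t)\|^2\le\sigma^2$ for all $t$.

**Definition 1 (Exact Bellman filter and smoother).** With $a_0:=0$, let

$$
(a_{1|n},\dots,a_{n|n}):=\operatorname*{arg\,max}_{a_1,\dots,a_n}\ \sum_{s=1}^n\Big\{\ell(y_s|a_s)-\frac{\|a_s-a_{s-1}\|^2}{2q}\Big\}. \tag{3}
$$

The exact filter is $a_{t|t}$ and the exact smoother is $a_{t|n}$.

By Proposition 1 of Lange (2024), $a_{t|t}$ maximises the exact solution of Bellman's equation,

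$$V_t(a)=\ell(y_t|a)+\max_b\Big\{V_{t-1}(b)-\frac{\|a-b\|^2}{2q}\Big\}.$$

**Definition 2 (Quadratic Bellman filters).** Let $I_{t|t-1}$ be a positive semidefinite matrix that may depend on $y_1,\dots,y_{t-1}$. With $\tilde a_0:=0$, let

$$
\tilde a_t:=\operatorname*{arg\,max}_a\Big\{\ell(y_t|a)-\tfrac12(a-\tilde a_{t-1})'I_{t|t-1}(a-\tilde a_{t-1})\Big\}. \tag{4}
$$

The filter in (2) has the *constant scalar penalty* $I_{t|t-1}=\gamma\mathbb 1_{m\times m}$.

An informal calculation explains the rate. Suppose that, with probability $\pi$, an extra measurement of a two-dimensional state arrives. Its noise has scale $\delta$ in the first coordinate and a much smaller scale $\lambda$ in the second, and the two noise components are dependent.

Between extra measurements, the state moves by about $\sqrt{q/\pi}$. If $\lambda$ is somewhat smaller than this, the mode nearly interpolates the second coordinate. It then interprets the first coordinate as if the noise in the second had been zero, which creates a bias of order $\delta$.

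Ordinary measurements of precision $\epsilon$ cannot remove this bias if $\delta^2\approx\pi/\epsilon$. Moreover, $\sigma^2\approx\pi/\lambda^2\approx\pi^2/q$, so that $\pi\approx\sigma\sigma_\eta$. The squared bias is thus of order $\sigma\sigma_\eta/\epsilon$.

## 3 Theory: Upper bounds

For $j>0$, let $P(j)$ be the positive root of $jP(P+q)=q$. This is the steady-state variance of the scalar Kalman filter with observation precision $j$. Substitution gives

$$
\tfrac12\min\{\sqrt{q/j},\,1/j\}\le P(j)\le\min\{\sqrt{q/j},\,1/j\}. \tag{5}
$$

**Theorem 1 (Upper bounds).** *Let model (1) satisfy Assumptions 1–3. Then $\sigma^2\ge m\epsilon$, and the following hold for all $1\le t\le n$.*

1. ***Mode:***
$$\mathbb E\|a_{t|n}-\alpha_t\|^2\le\frac{\sigma^2}{\epsilon}\,P\Big(\frac{\sigma^2}m\Big)\le B.$$
2. ***Mean:*** $\mathbb E\|\mathbb E[\alpha_t|y_1,\dots,y_n]-\alpha_t\|^2\le mP(\epsilon)\le\sigma_\eta\sqrt{m/\epsilon}$.
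3. ***Mode of a scalar state:*** *If $m=1$, then $\mathbb E(a_{t|t}-\alpha_t)^2\le2P(\epsilon)$ and $\mathbb E(a_{t|n}-\alpha_t)^2\le3P(\epsilon)$.*

The proof is in Appendix B. Part 1 says that the exact filter achieves the optimised bound (2) without tuning and at every time step. For Gaussian observations of precision $\epsilon$, where $\sigma^2=m\epsilon$, the first inequalities in parts 1 and 2 become equalities as $t=n\to\infty$.

## 4 Example I: The bound is attained in every dimension $m\ge2$

### 4.1 Model

Take $m=2$ for now. Fix $\theta:=1/100$ and $K:=1000$, and set

$$
\nu:=\min\Big\{\frac{\sigma\sigma_\eta}m,1\Big\},\qquad \pi:=\frac\nu K,\qquad \delta^2:=\frac{4\pi}\epsilon,\qquad \lambda^2:=\frac q{K^2\pi}. \tag{6}
$$

Let $(X_t,Z_t)$ have density proportional to $e^{-f}$, where

$$
f(x,z):=\tfrac12(x^2+z^2)+\theta\tanh(x)(1-\cos z).
$$

Let $\zeta_t$ be standard normal in $\mathbb R^2$ and let $D_t$ be Bernoulli($\pi$). These three sequences are i.i.d., mutually independent, and independent of the state. The observation is

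$$
y_t=(v_t,D_t,D_tu_t),\qquad v_t:=\alpha_t+\zeta_t/\sqrt\epsilon,\qquad u_t:=\alpha_t+(\delta X_t,\lambda Z_t)'. \tag{7}
$$

For general $m$, take $\lfloor m/2\rfloor$ independent copies of (7). Any remaining coordinate is observed through $v_t$ alone. If $\pi\le\sqrt{q\epsilon}$, the extra measurement is not needed and we take $y_t=v_t$.

### 4.2 Results

**Theorem 2 (Matching lower bound).** *There is a universal constant $c>0$ with the following property. For all $m\ge2$, $q>0$, $\epsilon>0$ and $\sigma^2\ge m\epsilon$, the model of Section 4.1 satisfies Assumptions 1–3, and:*

1. ***Exact filter and smoother:*** $\displaystyle\liminf_{t\to\infty}\ \inf_{n\ge t}\ \mathbb E\|a_{t|n}-\alpha_t\|^2\ge cB$.
2. ***Constant scalar penalty:*** *for every $\gamma>0$,* $\displaystyle\liminf_{t\to\infty}\mathbb E\|\tilde a_t-\alpha_t\|^2\ge cB$.

The proof is in Appendix C. It yields $c=10^{-11}$, which has not been optimised: the theorem identifies the rate in all four parameters, but not the best constant. Theorems 1 and 2, the Gaussian case and bound (2) together give Table 1.

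The Gaussian measurements $v_t$ alone suffice to attain the worst-case Bayes rate. Additional, correctly modelled data can therefore harm the mode by an unbounded factor.

**Corollary 1 (More data can hurt).** *Take $m=2$, $\epsilon=1$, $q\le1$ and $\sigma^2=2/q$ in Section 4.1. For every such $q$, the exact Bellman filter has long-run MSE at least $2c$. Applied to $\{v_t\}$ only, it has MSE at most $2\sqrt q$.*

Indeed, $B=2$ for these values, and the exact Bellman filter for $\{v_t\}$ is the Kalman filter.

## 5 Example II: High-dimensional state space

### 5.1 Model

Consider the local-level model $y_t=\alpha_t+\xi_t$, where the i.i.d. noise has density proportional to $e^{-F}$. For $(x,w)\in\mathbb R\times\mathbb R^{m-1}$, let

$$
\begin{aligned}
F(x,w)&:=\frac\epsilon2x^2+\frac J2\|w\|^2+k\big(N(\sqrt J\,w)-x\big)_+^3,\\
N(z)&:=\sqrt{k^{-2}+h^2\|z\|^2}-k^{-1}.
\end{aligned}\tag{8}
$$

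Here $h^2:=2m/\epsilon$, while $k$ and $J\ge\epsilon$ are large. The function $F$ is twice continuously differentiable. The noise is a smoothed version of a Gaussian confined to a narrow cone, with its mode at the apex and its mass far along the axis. Such a gap is familiar in high dimensions. The issue is whether filtering averages it out.

### 5.2 Results

**Theorem 3 (All bounded penalties).** *Fix $q,\epsilon,\bar\gamma>0$. There is a constant $C$, depending only on these three numbers, with the following property. For every $m\ge2$, one can choose $k$ and $J$ such that model (8) satisfies Assumptions 1–3 for some finite $\sigma$, and:*

1. ***Quadratic filters:*** *every filter (4) whose penalty matrices have eigenvalues at most $\bar\gamma$ satisfies*
$$\liminf_{t\to\infty}\big(\mathbb E\|\tilde a_t-\alpha_t\|^2\big)^{1/2}\ge\sqrt{(m-1)/\epsilon}-C.$$
2. ***Exact filter and smoother:*** *the same bound holds for $a_{t|n}$, uniformly in $n\ge t$.*
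3. ***Kalman filter:*** *the coordinatewise Kalman filter for $y_t-\mathbb E\xi_t$ has MSE at most $1.1P(\epsilon)$, summed over all $m$ coordinates.*

*If $q=\epsilon=\bar\gamma=1$, one may take $C=3$.*

The proof is in Appendix D. The algorithm in Table 3 of Lange (2024) uses

$$I_{t|t-1}=\big(I_{t-1|t-1}^{-1}+q\mathbb 1_{m\times m}\big)^{-1}.$$

Part 1 therefore applies with $\bar\gamma=1/q$ to its Newton, Fisher and BHHH information updates, provided that (4) is solved exactly. For $q=\epsilon=1$ and $m=150$, all three have long-run MSE above $84$, while the Kalman filter's is below $0.7$.

Part 2 shows that, for any fixed $q$, the bound $m/\epsilon$ in Theorem 1 is asymptotically exact as $m\to\infty$, including its constant.

## 6 Conclusion

For an isotropic Gaussian random walk with $m\ge2$ and $\sigma\sigma_\eta\le m$, bound (2) can be improved by at most a universal constant. This remains true if the scalar penalty is tuned to the model or Bellman's equation is solved exactly. Replacing the mode by the mean improves the worst-case rate by a factor of order $\sqrt\kappa$.

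These are worst-case statements, and they do not conflict with the good performance that Lange (2024) reports for standard models. Two questions remain open: the best constant in Theorem 2, and whether its lower bound extends to time-varying information updates over the whole parameter range.

## A Lemma on the random-walk precision matrix

Let $\Lambda$ be the $n\times n$ precision matrix of one coordinate of $(\alpha_1,\dots,\alpha_n)$. With $x_0:=0$,

$$
x'\Lambda x=\frac1q\sum_{s=1}^n(x_s-x_{s-1})^2,\qquad(\Lambda x)_s=\frac1q\sum_{r\sim s}(x_s-x_r),
$$

where $r\sim s$ ranges over the neighbours of $s$ in $\{0,\dots,n\}$. The matrix acts on vector-valued paths coordinatewise. A scalar added to a matrix denotes a multiple of the identity, $\mathbf 1$ is the vector of ones, and $\iota_s$ is the $s$th unit vector. For $j>0$, set $R_j:=(\Lambda+j)^{-1}$.

**Lemma 1.**

(a) *For diagonal $G\ge0$, the entries of $(\Lambda+G)^{-1}$ are nonnegative and nonincreasing in $G$. Also, $(\Lambda+G)^{-1}G\mathbf 1\le\mathbf 1$.*

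(b) *$(R_j)_{ss}\le P(j)$ for all $s$.*

(c) *For fixed $s$, we have $(R_j)_{ts}\to0$ and $j(R_j\mathbf 1)_t\to1$ as $t\to\infty$, uniformly in $n\ge t$.*

(d) *If $s\ge\lceil(qj)^{-1/2}\rceil$, then $1/(R_j)_{ss}\le j+3\sqrt{j/q}$.*

*Proof.* (a) A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. Monotonicity follows from the resolvent identity. The last claim follows from $\Lambda\mathbf 1=\iota_1/q\ge0$.

(b) The entry is the Kalman smoothing variance for observation precision $j$. It is at most the filtering variance, which increases from $0$ to $P(j)$.

(c) The column $x_t:=(R_j)_{ts}$ satisfies $(\Lambda x)_t+jx_t=0$ for $t>s$. Backward induction from $t=n$ gives $x_{t-1}\ge(1+qj)x_t$, so that $x_t\le(1+qj)^{s-t}/j$. Finally, $j(R_j\mathbf 1)_t=1-(R_j)_{t1}/q$.

(d) We have $1/(R_j)_{ss}=\min\{x'(\Lambda+j)x:x_s=1\}$. Take $x_r=(1-|r-s|/L)_+$ with $L=\lceil(qj)^{-1/2}\rceil$. The quadratic form is then at most $2/(qL)+jL\le j+3\sqrt{j/q}$. ∎

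We also use the following case of Brascamp and Lieb (1976, Theorem 5.1).

**(BL)** *If a probability density is the product of a Gaussian density with covariance matrix $\Sigma$ and a log-concave function, then its covariance matrix is at most $\Sigma$ in the positive semidefinite order.*

## B Proof of Theorem 1

**Part 1.** Put $j:=\sigma^2/m$ and define

$$e_s:=a_{s|n}-\alpha_s,\qquad S_s:=\nabla\ell(y_s|\alpha_s)-(\Lambda\alpha)_s.$$

Then $S$ is the gradient of the log posterior density, evaluated at the true path, and it is square integrable. The posterior has Gaussian tails and the mode depends only on the data. Integration by parts therefore gives

$$
\mathbb E\big[\langle e_r,S_s\rangle\,\big|\,y_1,\dots,y_n\big]=m\,1_{r=s}. \tag{B.1}
$$

The first-order condition for (3) gives $S_s=\nabla\ell(y_s|\alpha_s)-\nabla\ell(y_s|a_{s|n})+(\Lambda e)_s$. By Assumption 1,

$$\langle e_s,S_s\rangle\ge\epsilon\|e_s\|^2+\langle e_s,(\Lambda e)_s\rangle.$$

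Summing over $s$ and using (B.1) shows that $e$ is square integrable. The matrix $M_{rs}:=\mathbb E\langle e_r,e_s\rangle/m$ thus satisfies

$$
\epsilon M_{ss}+(\Lambda M)_{ss}\le1\quad\text{for every }s. \tag{B.2}
$$

The score has conditional mean zero given the state. Indeed, Assumption 3 makes $\int\|\nabla p(y|a)\|\,dy$ locally integrable in $a$. Integration against a test function then shows that $\int\nabla p(y|a)\,dy=0$ for almost every $a$. It follows that

$$\mathbb E\langle S_r,S_s\rangle/m=\Lambda_{rs}+1_{r=s}\,\mathbb E\|\nabla\ell(y_s|\alpha_s)\|^2/m,$$

and this matrix is at most $\Lambda+j$ in the positive semidefinite order. For $b\in\mathbb R^n$, equation (B.1) now gives

$$
0\le\frac1m\mathbb E\Big\|\sum_sb_se_s-\sum_s(R_jb)_sS_s\Big\|^2\le b'Mb-b'R_jb.
$$

Hence $A:=M-R_j$ is positive semidefinite. Since $(\Lambda R_j)_{ss}=1-j(R_j)_{ss}$, inequality (B.2) becomes

$$\epsilon A_{ss}+(\Lambda A)_{ss}\le(j-\epsilon)(R_j)_{ss}.$$

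Choose $s$ to maximise $A_{ss}$. Positive semidefiniteness gives $A_{rs}\le A_{ss}$ for all $r$, so $(\Lambda A)_{ss}\ge0$. Therefore $j\ge\epsilon$ and, by Lemma 1(b), $\max_tA_{tt}\le(j-\epsilon)P(j)/\epsilon$. Adding $(R_j)_{tt}\le P(j)$ gives $M_{tt}\le jP(j)/\epsilon$, which is the first inequality. The second follows from (5) and $m\sqrt{qj}=\sigma\sigma_\eta$.

**Part 2.** The posterior is a log-concave function times a Gaussian density with precision $\Lambda+\epsilon$ in each coordinate. Apply (BL) and Lemma 1(b).

**Part 3.** Fix the data and put $R:=R_\epsilon$. By the first-order condition, the posterior density of $z_s:=\alpha_s-a_{s|n}$ is proportional to

$$\exp\{-z'(\Lambda+\epsilon)z/2\}\prod_sk_s(z_s),$$

where

$$\log k_s(z):=\ell(y_s|a_{s|n}+z)-\ell(y_s|a_{s|n})-z\nabla\ell(y_s|a_{s|n})+\epsilon z^2/2.$$

Each $\log k_s$ is concave and maximised at zero.

Let $\mathcal H$ be the set of bounded, positive, continuous functions $h$ for which $h(z)/|z|$ is nonincreasing in $|z|$ on each half-line. It contains the positive constants. It is closed under multiplication by $k_s$ and under rescaling of the argument.

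It is also closed under convolution with a centred Gaussian density $\phi$. To see this, let $x>x_0>0$ and put $g(z):=h(z)-z\,(h*\phi)(x_0)/x_0$. Then $(g*\phi)(x_0)=0$. Moreover, $g$ is nonnegative to the left of some $z_0$ and nonpositive to its right. The ratio $\omega(z):=\phi(x-z)/\phi(x_0-z)$ is increasing, so

$$(g*\phi)(x)=\int g(z)\{\omega(z)-\omega(z_0)\}\phi(x_0-z)\,dz\le0.$$

That is, $(h*\phi)(x)/x\le(h*\phi)(x_0)/x_0$. The negative half-line is symmetric.

Under the law $\mathrm N(0,R)$, the sequence $(z_s)$ is Markov in both directions, with transitions of the form $z\mapsto\mathrm N(bz,\tau^2)$. By induction, the conditional expectations of $\prod_{s<t}k_s(z_s)$ and $\prod_{s>t}k_s(z_s)$ given $z_t=z$ are functions $h_-,h_+\in\mathcal H$. The posterior density of $z_t$ is proportional to

$$e^{-z^2/(2R_{tt})}k_t(z)h_-(z)h_+(z),$$

and $h_+\equiv1$ if $t=n$.

Put $d=1$ if $t=n$ and $d=2$ otherwise. On each half-line, the ratio of this density to $|z|^de^{-z^2/(2R_{tt})}$ is nonincreasing in $|z|$. So $z_t^2$ is stochastically smaller than $R_{tt}\chi^2_{d+1}$, whose mean is at most $(d+1)P(\epsilon)$. ∎

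## C Proof of Theorem 2

### C.1 Preliminaries

Note that $B=m\nu/\epsilon$.

Suppose first that $\pi\le\sqrt{q\epsilon}$, so that the model is Gaussian with information $m\epsilon\le\sigma^2$. Then $\nu\le K\min\{\sqrt{q\epsilon},1\}$. By Lemma 1(d), for large $t$ every estimator has MSE at least

$$m(R_\epsilon)_{tt}\ge\frac{m\min\{\sqrt{q\epsilon},1\}}{4\epsilon}\ge\frac B{4K}.$$

From now on, assume that $\pi>\sqrt{q\epsilon}$.

The Hessian of $\tanh(x)(1-\cos z)$ has norm at most $3$, so the eigenvalues of $\nabla^2f$ lie in $[\frac12,\frac32]$. Assumptions 1 and 2 follow. Integration by parts bounds $\mathbb E(\partial_xf)^2$ and $\mathbb E(\partial_zf)^2$ by $\frac32$. Since $\epsilon<\nu^2/(K^2q)$, the information in one copy of (7) is at most

$$
2\epsilon+\frac32\Big(\frac\pi{\delta^2}+\frac\pi{\lambda^2}\Big)=\frac{19}8\epsilon+\frac{3\nu^2}{2q}\le\frac{2\nu^2}q\le\frac{2\sigma^2}m.
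$$

A leftover coordinate contributes $\epsilon\le\sigma^2/m$. This proves Assumption 3.

Both estimators decouple across the copies, of which there are at least $m/3$. It suffices to show that the first coordinate of one copy has long-run root MSE at least $\theta\delta/80$. The theorem then holds with $c=\theta^2/(4800K)>10^{-11}$.

Write $\partial_xf=x+\theta b(x,z)$ and $\partial_zf=z+\theta w(x,z)$. Then

$$
b=\operatorname{sech}^2(x)(1-\cos z),\qquad 0\le b\le\min\{2,z^2/2\},\qquad|w|\le1.
$$

By symmetry $\mathbb EZ_t=0$, and by (BL) $\mathbb EZ_t^2\le2$. Since $\mathbb E\,\partial_xf=0$,

$$
\mathbb EX_t=-\theta\beta,\qquad\beta:=\mathbb E\,b(X_t,Z_t)\ge e^{-4\theta}\,3^{-1/2}(1-e^{-1/2})>\tfrac15. \tag{C.1}
$$

The bound uses $\operatorname{sech}^2x\ge e^{-x^2}$ and the fact that the density of $(X_t,Z_t)$ is at least $e^{-4\theta}$ times the standard normal density.

For either estimator, let $e_s^{(1)}$ and $e_s^{(2)}$ be the coordinates of the estimate minus the state. The fitted residuals are

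$$\hat x_s:=X_s-e_s^{(1)}/\delta,\qquad \hat z_s:=Z_s-e_s^{(2)}/\lambda.$$

Write $\hat b_s$ and $\hat w_s$ for $b$ and $w$ evaluated at $(\hat x_s,\hat z_s)$.

### C.2 Exact filter and smoother

With $D:=\operatorname{diag}(D_1,\dots,D_n)$, the first-order conditions for (3) are

$$
(\Lambda+\epsilon+D/\delta^2)\,e^{(1)}=\sqrt\epsilon\,\zeta^{(1)}-\Lambda\alpha^{(1)}+D(X+\theta\hat b)/\delta, \tag{C.2}
$$

$$
(\Lambda+\epsilon+D/\lambda^2)\,e^{(2)}=\sqrt\epsilon\,\zeta^{(2)}-\Lambda\alpha^{(2)}+D(Z+\theta\hat w)/\lambda. \tag{C.3}
$$

*Step 1: The second coordinate is overfitted.* Define

$$
G:=(\Lambda+\epsilon+D/\lambda^2)^{-1},\qquad\omega:=\sqrt\epsilon\,\zeta^{(2)}-\Lambda\alpha^{(2)}+DZ/\lambda,\qquad\bar z:=Z-G\omega/\lambda.
$$

By (C.3), $\hat z=\bar z-\theta GD\hat w/\lambda^2$. Lemma 1(a) gives $|\hat z_s-\bar z_s|\le\theta$, and hence $\hat b_s\le\bar z_s^2+\theta^2$.

Given $D$, the variable $\bar z_s$ is linear in independent centred variables. If the $Z_r$ had unit variance, $\omega$ would have covariance matrix $G^{-1}$, and $\bar z_s$ would have variance $1-G_{ss}/\lambda^2$ on $\{D_s=1\}$. Since $\mathbb EZ_r^2\le2$, the true variance is at most twice this.

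Put $j:=2\nu^2/q\ge\epsilon+\pi/\lambda^2$. The map $A\mapsto(A^{-1})_{ss}$ is convex and decreasing on positive definite matrices. By Jensen's inequality,

$$
\mathbb E[G_{ss}|D_s=1]\ge\big((\Lambda+j+\iota_s\iota_s'/\lambda^2)^{-1}\big)_{ss}=\frac1{1/(R_j)_{ss}+\lambda^{-2}}.
$$

For $s\ge s_0:=\lceil(qj)^{-1/2}\rceil$, Lemma 1(d) and $\lambda^2=q/(K\nu)$ give

$$
\mathbb E[1-G_{ss}/\lambda^2\,|\,D_s=1]\le\frac{\lambda^2}{(R_j)_{ss}}\le\frac{2\nu+3\sqrt2}K\le\frac7K.
$$

Consequently,

$$
\mathbb E[\hat b_s|D_s=1]\le\frac{14}K+\theta^2\le\frac1{20},\qquad s\ge s_0. \tag{C.4}
$$

*Step 2: The first coordinate is biased.* Let $H:=(\Lambda+\epsilon+D/\delta^2)^{-1}$ and $R:=R_\epsilon$. Taking expectations in (C.2) and using (C.1),

$$
-\mathbb Ee_t^{(1)}=\frac\theta\delta\sum_s\mathbb E\big[H_{ts}D_s(\beta-\hat b_s)\big].
$$

The identity $H=R-RDH/\delta^2$ gives the entrywise bounds $R-RDR/\delta^2\le H\le R$. Also, $\mathbb E[D_rD_s]\le\pi^2+\pi1_{r=s}$. By Lemma 1(a,b),

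$$
\sum_s\mathbb E[H_{ts}D_s]\ge\pi(R\mathbf 1)_t\Big(1-\frac\pi{\epsilon\delta^2}-\frac{P(\epsilon)}{\delta^2}\Big)\ge\frac\pi2(R\mathbf 1)_t.
$$

The last step uses $\pi/(\epsilon\delta^2)=\frac14$ and $P(\epsilon)/\delta^2\le\sqrt{q\epsilon}/(4\pi)\le\frac14$. On the other hand, (C.4) gives

$$
\sum_s\mathbb E[H_{ts}D_s\hat b_s]\le\frac\pi{20}(R\mathbf 1)_t+2\pi\sum_{s<s_0}R_{ts}.
$$

By Lemma 1(c), uniformly in $n\ge t$,

$$
-\mathbb Ee_t^{(1)}\ge\frac{\theta\pi}{\delta\epsilon}\Big(\frac1{10}-\frac1{20}\Big)-o(1)=\frac{\theta\delta}{80}-o(1).
$$

This proves part 1.

### C.3 Constant scalar penalty

The first-order conditions for (4) are

$$
(\gamma+\epsilon+D_t/\delta^2)\,e_t^{(1)}=\gamma(e_{t-1}^{(1)}-\eta_t^{(1)})+\sqrt\epsilon\,\zeta_t^{(1)}+D_t(X_t+\theta\hat b_t)/\delta, \tag{C.5}
$$

$$
(\gamma+\epsilon+D_t/\lambda^2)\,e_t^{(2)}=\gamma(e_{t-1}^{(2)}-\eta_t^{(2)})+\sqrt\epsilon\,\zeta_t^{(2)}+D_t(Z_t+\theta\hat w_t)/\lambda. \tag{C.6}
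$$

Let $\bar e_t$ solve the same recursions, starting from zero, with $\hat b_t$ and $\hat w_t$ deleted. By induction,

$$|e_t^{(1)}-\bar e_t^{(1)}|\le2\theta\delta,\qquad|e_t^{(2)}-\bar e_t^{(2)}|\le\theta\lambda.$$

*Small and large penalties.* Let $V_t$ be the expected conditional variance of $\bar e_t^{(1)}$ given $\{D_s,X_s\}$. With $\tau:=\mathbb E(\gamma+\epsilon+D_t/\delta^2)^{-2}$,

$$
V_t=\tau(\gamma^2V_{t-1}+\gamma^2q+\epsilon)\ \longrightarrow\ V_\infty=\frac{\gamma^2q+\epsilon}{1/\tau-\gamma^2}.
$$

If $\gamma+\epsilon\le\delta^{-2}$, use $1/\tau\le(1+2\pi)(\gamma+\epsilon)^2$ to obtain

$$1/\tau-\gamma^2\le2\epsilon(\gamma+\epsilon)+2\pi(\gamma+\epsilon)^2\le\frac{5\epsilon}{2\delta^2}.$$

Thus $V_\infty\ge2\delta^2/5$.

If $\gamma\ge\pi/q$, then $\gamma\ge\epsilon$, and Jensen's inequality gives

$$1/\tau-\gamma^2\le(\gamma+5\epsilon/4)^2-\gamma^2\le5\epsilon\gamma.$$

Thus $V_\infty\ge\gamma q/(5\epsilon)\ge\delta^2/20$.

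In both cases the long-run root MSE is at least $(20^{-1/2}-2\theta)\delta\ge\delta/5$.

*Intermediate penalties.* It remains to treat $\gamma+\epsilon>\delta^{-2}$ with $\gamma<\pi/q$. Since $\epsilon<\pi^2/q$,

$$
\lambda^2\gamma\le K^{-2},\qquad\lambda^2\epsilon\le K^{-2},\qquad\lambda^2(\gamma^2q+\epsilon)\le2\pi K^{-2}. \tag{C.7}
$$

Put $U_t:=\mathbb E(\bar e_t^{(2)})^2$. Conditioning on $D_t$ and using $\lambda^4\gamma^2\le\frac12$ gives

$$U_t\le(1-\pi/2)U_{t-1}+q+\epsilon/\gamma^2+2\pi\lambda^2.$$

Hence $U_t\le2(q+\epsilon/\gamma^2)/\pi+4\lambda^2$ for all $t$.

On $\{D_t=1\}$,

$$
\bar z_t:=Z_t-\frac{\bar e_t^{(2)}}\lambda=\frac{(\gamma+\epsilon)Z_t-\{\gamma(\bar e_{t-1}^{(2)}-\eta_t^{(2)})+\sqrt\epsilon\,\zeta_t^{(2)}\}/\lambda}{\gamma+\epsilon+\lambda^{-2}}.
$$

By (C.7),

$$
\mathbb E[\bar z_t^2|D_t=1]\le2\lambda^4(\gamma+\epsilon)^2+\lambda^2(\gamma^2U_{t-1}+\gamma^2q+\epsilon)\le12K^{-4}+6K^{-2}.
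$$

Since $\hat b_t\le\bar z_t^2+\theta^2$, we again have $\mathbb E[\hat b_t|D_t=1]\le\frac1{20}$.

Put $\mu_t:=-\mathbb Ee_t^{(1)}$ and $\rho:=\mathbb E[\gamma/(\gamma+\epsilon+D_t/\delta^2)]<1$. Taking expectations in (C.5),

$$
\mu_t\ge\rho\mu_{t-1}+\frac{3\pi\theta}{20\,\delta(\gamma+\epsilon+\delta^{-2})}\ge\rho\mu_{t-1}+\frac{3\pi\theta}{40\,\delta(\gamma+\epsilon)}.
$$

Moreover, $1-\rho\le5\epsilon/\{4(\gamma+\epsilon)\}$. Therefore $\liminf\mu_t\ge3\theta\delta/200\ge\theta\delta/80$, which proves part 2. ∎

## D Proof of Theorem 3

### D.1 Choice of the model and proof of part 3

The function $N$ is smooth and convex, with $0\le N(z)\le h\|z\|$. So $F$ is $\epsilon$-strongly convex, with $\nabla F(0)=0$. Its gradient grows polynomially, so the information is finite.

Write $\xi_t=(X,Z/\sqrt J)$. The law of $(X,Z)$ does not depend on $J$. As $k\to\infty$, the law of $(\sqrt\epsilon X,Z)$ and its moments converge to those of a standard Gaussian conditioned on the cone $\{X\ge h\|Z\|\}$, by dominated convergence.

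Under this limit law, $\mathbb E(\epsilon X^2+\|Z\|^2)=m$ and $\|Z\|^2\le\epsilon X^2/(2m)$. Hence $\epsilon\,\mathbb EX^2>m-\frac12$ in the limit, and we can fix a finite $k$ such that

$$\mathbb EX^2\ge(m-1)/\epsilon.$$

We now let $J\to\infty$. Constants in $O(\cdot)$ may depend on $m,q,\epsilon,\bar\gamma,k$, but not on $t$, $n$, $J$ or the penalty matrices.

By (BL), the first coordinate of $\xi_t$ has variance at most $1/\epsilon$ and each other coordinate has variance at most $1/J$. The MSE of a linear filter depends only on second moments. The Kalman filter therefore has MSE at most $P(\epsilon)+m/J$, which proves part 3 for large $J$.

We need three properties of $F$, where $\operatorname{sgn}(0):=1$. Each follows by differentiating (8).

- **(i)** $\nabla_wF=\mu w$ for a scalar $\mu=\mu(x,w)\ge J$.
- **(ii)** $\operatorname{sgn}(x)\,\partial_xF\ge\epsilon|x|$ whenever $|x|\ge h\sqrt J\|w\|$.
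- **(iii)** $\operatorname{sgn}(x)\,\partial_xF\ge\epsilon|x|-3kh^2J\|w\|^2$ everywhere.

For either estimator, let $\hat\xi_t=(x_t,w_t)$ be $y_t$ minus the estimate. The estimation error is $\xi_t-\hat\xi_t$, so the root MSE is at least $\sqrt{(m-1)/\epsilon}-(\mathbb Ex_t^2)^{1/2}$. It remains to bound $\mathbb Ex_t^2$ independently of $m$.

### D.2 Quadratic filters

Put $y_0:=0$, $\Delta y_t:=y_t-y_{t-1}$ and $I:=I_{t|t-1}$. The first-order condition is

$$
\nabla F(\hat\xi_t)=I(\Delta y_t-\hat\xi_t+\hat\xi_{t-1}). \tag{D.1}
$$

Taking the inner product with $\hat\xi_t$ gives $\epsilon\|\hat\xi_t\|\le\bar\gamma(\|\Delta y_t\|+\|\hat\xi_{t-1}\|)$. So $A_t:=(\mathbb Ex_t^2)^{1/2}$ and $W_t:=(\mathbb E\|w_t\|^2)^{1/2}$ are finite. By (i) and (D.1),

$$
JW_t\le\bar\gamma\{O(1)+A_t+A_{t-1}+W_t+W_{t-1}\}. \tag{D.2}
$$

Define

$$\rho:=\frac{\bar\gamma}{\epsilon+\bar\gamma},\qquad g:=\frac12\sqrt{\bar\gamma/\epsilon},\qquad d_t:=\frac{I\iota_1}{\epsilon+I_{11}}.$$

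Since $\|I\iota_1\|^2\le\bar\gamma I_{11}$, we have $\|d_t\|\le g$. Either $|x_t|<h\sqrt J\|w_t\|$, or (ii) applies to the first row of (D.1). In both cases,

$$
|x_t|\le\rho|x_{t-1}|+|\langle d_t,\Delta y_t\rangle|+g(\|w_t\|+\|w_{t-1}\|)+h\sqrt J\|w_t\|.
$$

For $t\ge2$ we have $\Delta y_t=\eta_t+\xi_t-\xi_{t-1}$, where $\eta_t$ is centred and independent of $(d_t,\xi_t,\xi_{t-1})$. Thus $\mathbb E\langle d_t,\Delta y_t\rangle^2\le g^2(q+2/\epsilon+2m/J)$, and

$$
A_t\le\rho A_{t-1}+g\sqrt{q+2/\epsilon+2m/J}+g(W_t+W_{t-1})+h\sqrt J\,W_t. \tag{D.3}
$$

Take maxima over $t\le T$. For large $J$, inequality (D.2) gives $\max W_t=O(1/J)(1+\max A_t)$. Inserting this into (D.3) shows that both sequences are bounded, because $\rho+O(J^{-1/2})<1$.

We may therefore take limits superior in (D.2) and (D.3), which gives

$$
\limsup_{t\to\infty}A_t\le C_1+O(J^{-1/2}),\qquad C_1:=\frac12\Big(1+\frac{\bar\gamma}\epsilon\Big)\sqrt{\frac{\bar\gamma}\epsilon\Big(q+\frac2\epsilon\Big)}.
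$$

### D.3 Exact filter and smoother

The first-order condition is now

$$\nabla F(\hat\xi_s)+(\Lambda\hat\xi)_s=(\Lambda y)_s.$$

By (i) and Lemma 1(a), $\|w_t\|\le\sum_s(R_J)_{ts}\|(\Lambda y)_s\|$. The fourth moments of $(\Lambda y)_s$ are $O(1)$, and the row sums of $R_J$ are at most $1/J$. Hence $(\mathbb E\|w_t\|^4)^{1/4}=O(1/J)$.

Multiply the first coordinate of the first-order condition by $\operatorname{sgn}(x_s)$. Using (iii), the inequality $\operatorname{sgn}(x_s)(\Lambda x)_s\ge(\Lambda|x|)_s$ and Lemma 1(a), we obtain

$$
|x_t|\le\sum_s(R_\epsilon)_{ts}\Big\{|(\Lambda y^{(1)})_s|+3kh^2J\|w_s\|^2\Big\}.
$$

For $s\ge2$, the variable $(\Lambda y^{(1)})_s$ is centred with variance at most $(2q+6/\epsilon)/q^2$. The weight on $s=1$ vanishes by Lemma 1(c). Hence

$$
\limsup_{t\to\infty}\ \sup_{n\ge t}\ (\mathbb Ex_t^2)^{1/2}\le C_2+O(1/J),\qquad C_2:=\frac{\sqrt{2q+6/\epsilon}}{q\epsilon}.
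$$

Take any $C>\max\{C_1,C_2\}$ and then $J$ sufficiently large. This proves parts 1 and 2. If $q=\epsilon=\bar\gamma=1$, then $C_1=\sqrt3$ and $C_2=\sqrt8$, so $C=3$ is admissible. ∎
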